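# Allocating Human Oversight by Load Balancing: A Short Proof of the TRD-UCB Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When AI predictions are corrected with a limited number of human labels, the labels must be divided among tasks whose residual variances are unknown. Ye, Lyu, and Tao (2026) show that their upper-confidence-bound policy, TRD-UCB, has allocation regret $O(\ln B/B^2)$ under a budget $B$. We give a short proof of this theorem, for the same policy and under the same assumptions, using Hoeffding's inequality as the only external result. After a change of scale, the policy always labels the task that appears least loaded. Each apparent load is close to the true load, so the loads stay balanced by induction, and an exact identity converts balance into regret. The argument never uses the validity of the confidence bound. It therefore also covers the practical index in the original experiments, for which that paper gives no guarantee.

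## 1. Introduction

Firms that use large language models (LLMs) for analytics still need human labels to correct the predictions. Under tuned prediction-powered inference (PPI++; Angelopoulos et al. 2023), the benchmark error of task $q$ with $n_q$ labels is $A_q/n_q$. Here the *rectification difficulty* $A_q$ is the variance left after the best correction. Known difficulties would lead to the allocation of Neyman (1934). The TRD-UCB policy of Ye, Lyu, and Tao (2026) learns them while labeling, and their main theorem places its objective within $O(\ln B/B^2)$ of the Neyman value.

Their proof rests on optimism: the estimate plus its radius must exceed the truth. Establishing this for the prescribed radius takes a specialized inequality for sample standard deviations, applied on a grid of coefficients. The radius also grows with time, so optimism is reliable enough only late in the run. The proof must therefore find one decisive acquisition and show that it happens late.

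This paper asks: *does the regret bound need optimism at all?*

It does not. Define the *load* of a task as its label count divided by its oracle share. TRD-UCB selects the smallest *apparent load*, which is the load divided by an estimation-error factor. If this factor is at least $1/2$, the apparent load is off by $O(\sqrt{B\ln B})$ with high probability. If it is smaller, the task has only $O(\ln B)$ labels, and the radius keeps the apparent load polylogarithmic. Either way, the policy is a greedy load balancer with a small additive error.

**Our contributions.** First, we prove the regret theorem in full from this observation. Table 1 shows which parts of the original argument disappear. Second, the same proof applies to any exploration bonus between orders $n^{-1/2}$ and $(\ln B/n)^{1/2}$, including that of the practical index.

*Table 1. The two proofs of the regret theorem.*

| Purpose | Ye, Lyu, and Tao (2026) | This paper |
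|---|---|---|
| Concentration | Standard-deviation inequality of Maurer and Pontil (2009) | Hoeffding's inequality for five averages |
| Learned coefficient | Time-dependent grid and two Lipschitz estimates | Expansion of a square |
| Time-varying radius | An event for each time, a tail sum, and a lower bound on a random time | One event |
| Tracking the oracle | Pigeonhole choice of a task, optimism at its last label, then separate lower and upper count bounds | One invariant |
| Regret | Taylor expansion with intermediate points | An exact identity |

### 1.1. Related Literature

**Online learning for mean estimation.** The closest work is Ye, Lyu, and Tao (2026), to whom the model, the policy, and Theorem 1 are due. We know of no other proof of that theorem. We keep two of their observations: uniformly close functions have close minima, and the first-order regret term is proportional to the unspent budget.

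Optimistic allocation for raw variances is analyzed by Carpentier et al. (2011, 2015). Our Step I extends the Hoeffding event of the former paper to paired observations. Aznag et al. (2025) obtain the order $\ln B/B^2$ for raw variances through a fixed-point analysis. Other policies are known to work without optimistic selection: Antos et al. (2010) use forced sampling, and Wei et al. (2025) attain $\ln B/B^2$ with staged designs. Here we leave the UCB policy unchanged and remove optimism from its analysis.

**Load balancing and sequential estimation.** The induction in Step II is the list-scheduling argument of Graham (1966) with an additive error. Los and Sauerwald (2022) study unreliable load comparisons in the harder two-choice model. Morikawa et al. (2026) discuss the link between greedy Neyman allocation and apportionment. The idea of adding a small term to a sample variance, so that an early underestimate cannot halt sampling, appears in Chow and Robbins (1965). That is the only service the radius performs in our proof.

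**Organization of the paper.** Section 2 recalls the model. Section 3 states the policy and gives the complete proof. Section 4 concludes. The Supplementary Appendix contains extensions, none of which is needed for the theorem.

## 2. Problem Formulation

### 2.1. Human Validation and Rectification Difficulty

There are $Q$ tasks, with weights $w_q>0$ and label costs $c_q>0$. Task $q$ has a stream of i.i.d. copies $(Y_{q,i},S_{q,i})_{i\ge1}$ of a pair $(Y_q,S_q)$. Here $Y_q$ is the human label and $S_q=Y_q^{\mathrm{LLM}}$ is the prediction. The $i$th acquisition for task $q$ reveals its $i$th pair. Different streams need not be independent. The difficulty of task $q$ is
$$
A_q:=\min_{\lambda\in[0,1]}\operatorname{Var}(Y_q-\lambda S_q),
$$
which is positive under Assumption 2 below.

### 2.2. Oracle Allocation and Regret

The oracle minimizes $\sum_q w_qA_q/n_q$ over positive real counts with $\sum_qc_qn_q\le B$. It chooses $n_q^*=\beta_qB$ and attains $\Lambda^2/B$, where
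$$
\Lambda:=\sum_q\sqrt{w_qA_qc_q},\qquad \beta_q:=\frac{\sqrt{w_qA_q/c_q}}{\Lambda}.
$$
A policy with final counts $n_{q,B}$ has regret
$$
\mathcal R(B):=\mathrm E\left[\sum_q\frac{w_qA_q}{n_{q,B}}\right]-\frac{\Lambda^2}{B}.
$$
The subscripts $\min$ and $\max$ denote extremes over tasks.

## 3. Algorithm and Regret Analysis

Section 3.1 rewrites the oracle problem in terms of loads. Section 3.2 recalls TRD-UCB, and Section 3.3 proves its guarantee.

### 3.1. Oracle Case with Known $A_q$: Load-Balancing Interpretation

Call $x_q:=n_q/\beta_q$ the *load* of task $q$. It is the budget at which the oracle would give that task $n_q$ labels. The oracle's spending shares $\pi_q:=c_q\beta_q$ sum to one. Since $w_qA_q=\Lambda^2c_q\beta_q^2$,
$$
\sum_qc_qn_q=\sum_q\pi_qx_q,\qquad \sum_q\frac{w_qA_q}{n_q}=\Lambda^2\sum_q\frac{\pi_q}{x_q}. \tag{1}
$$
Thus the amount spent is the average load, and the oracle makes every load equal to $B$.

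### 3.2. Algorithm Description

For $s\ge2$, let $\widehat V_{q,s}(\lambda)$ be the sample variance, with denominator $s-1$, of the first $s$ residuals $Y_{q,i}-\lambda S_{q,i}$. TRD-UCB fits $\lambda$ by clipping the sample regression slope to $[0,1]$, and uses zero if the sampled predictions are all equal. The function $\widehat V_{q,s}$ is a convex quadratic with its vertex at that slope, and it is constant in the exceptional case. The fitted residual variance is therefore
$$
\widehat A_{q,s}=\min_{\lambda\in[0,1]}\widehat V_{q,s}(\lambda).
$$
Given $\delta_0\in(0,1)$ and the range bounds $R$ and $R_S$ of Assumption 1, the radius is
$$
r(t,s):=R\sqrt{\frac{2\ln\big(2Q(t+1)^5/\delta_0\big)}{s-1}}+\frac{\sqrt2\,R_S}{t}. \tag{2}
$$
Let $n_{q,t}$ be the count of task $q$ after $t$ labels in total.

> **Algorithm 1 (TRD-UCB; Ye, Lyu, and Tao 2026).** Fix an integer $K\ge2$ and a budget $B\ge K\sum_qc_q$.
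>
> 1. Acquire $K$ pairs for each task.
> 2. While at least $c_{\max}$ of the budget remains, acquire a pair for the task maximizing
> $$\frac{w_qU_{q,t}^2}{c_qn_{q,t}^2},\qquad U_{q,t}:=\sqrt{\widehat A_{q,n_{q,t}}}+r(t,n_{q,t}),$$
> with ties resolved in a fixed order.

The policy never overspends. Hence every selection time satisfies $2\le n_{q,t}\le t\le T:=\lfloor B/c_{\min}\rfloor$.

### 3.3. Regret Analysis

**Assumption 1.** Almost surely, the $Y_q$ lie in a known interval of length $R_Y$ and the $S_q$ lie in a known interval of length $R_S$. Write $R:=R_Y+R_S$.

**Assumption 2.** $A_{\min}>0$.

**Theorem 1 (Ye, Lyu, and Tao 2026).** *Let Assumptions 1 and 2 hold. Fix $Q$, the weights, the costs, the task distributions, the range bounds, $\delta_0\in(0,1)$, and the integer $K\ge2$. There are finite constants $C$ and $B_0$, determined by these quantities, for which Algorithm 1 satisfies*
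$$
\mathcal R(B)\le C\,\frac{\ell}{B^2}=O\!\left(\frac{\ln B}{B^2}\right)\quad\text{for all }B\ge B_0,\qquad\text{where }\ell:=\ln\frac{2Q(T+1)^5}{\delta_0}.
$$

*Proof.* All implied constants depend only on the fixed quantities. Centering $Y_q$ and $S_q$ and dividing both by $R>0$ preserves every selection and divides the regret by $R^2$. We may therefore assume that $R=1$ and that both variables have mean zero. Then $|Y_q|+|S_q|\le1$ and $A_q\le1$. Also $\ell\ge1$.

#### Step I: One Good Event

Hoeffding's inequality (Hoeffding 1963, Theorem 2) states that the average of $s$ i.i.d. variables in $[-1,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-s\varepsilon^2/2}$.

Put $\varepsilon_s:=\sqrt{2\ell/s}$. Let $\mathcal G$ be the event that, for all $q$ and all $s\le T$, the averages of $Y_q$, $S_q$, $Y_q^2$, $Y_qS_q$, and $S_q^2$ over the first $s$ pairs are within $\varepsilon_s$ of their means. A union bound gives
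$$
\mathrm P(\mathcal G^c)\le10\,QTe^{-\ell}=O(B^{-4}).
$$
We work on $\mathcal G$ until the last paragraph of the proof.

Let $Z=Y_q-\lambda S_q$ with $\lambda\in[0,1]$, so that $|Z|\le1$, and let bars denote averages over the first $s\ge2$ pairs. Expanding the square gives $|\overline{Z^2}-\operatorname{Var}Z|\le4\varepsilon_s$. Also $(\overline Z)^2\le|\overline Z|\le2\varepsilon_s$. Finally, $\widehat V_{q,s}(\lambda)$ differs from $\overline{Z^2}-(\overline Z)^2$ by at most $1/(s-1)\le\varepsilon_s$. Hence
$$
|\widehat A_{q,s}-A_q|\le\max_{\lambda\in[0,1]}\big|\widehat V_{q,s}(\lambda)-\operatorname{Var}(Y_q-\lambda S_q)\big|\le7\varepsilon_s. \tag{3}
$$

Set $u_{q,t}:=U_{q,t}/\sqrt{A_q}$. By (2), $1/\sqrt s\le r(t,s)\le3\varepsilon_s$ for $2\le s\le t\le T$. Combine this with (3), using $A_q\le1$ and $|\sqrt v-1|\le|v-1|$ at $v=\widehat A_{q,s}/A_q$. For every task and selection time, with $s=n_{q,t}$,
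$$
u_{q,t}\ge\frac1{\sqrt s},\qquad |u_{q,t}-1|\le\frac D{\sqrt s},\qquad\text{where }D:=\frac{10\sqrt{2\ell}}{A_{\min}}. \tag{4}
$$

#### Step II: The Loads Stay Balanced

Write $x_{q,t}:=n_{q,t}/\beta_q$ for the load and $\tilde x_{q,t}:=x_{q,t}/u_{q,t}$ for the *apparent load*. The index in Algorithm 1 equals $\Lambda^2/\tilde x_{q,t}^2$, so the policy selects a task with the smallest apparent load.

To compare the two loads, abbreviate $s=n_{q,t}$ and $u=u_{q,t}$ and apply (4).

- If $u\ge1/2$, then $|s/u-s|\le2s|u-1|\le2D\sqrt T$.
- If $u<1/2$, then $\sqrt s<2D$, so $|s/u-s|\le s/u\le s^{3/2}\le8D^3$.

Dividing by $\beta_q$ gives
$$
|\tilde x_{q,t}-x_{q,t}|\le\Delta:=\frac{2D\sqrt T+8D^3}{\beta_{\min}}=O\big(\sqrt{B\ell}\big).
$$
We claim that, from the end of initialization through termination,
$$
x_{p,t}-x_{q,t}\le2\Delta+K/\beta_{\min}\qquad\text{for all tasks }p,q. \tag{5}
$$
This holds initially, when all loads lie in $[0,K/\beta_{\min}]$. The left side increases only when $p$ is selected. In that case $\tilde x_{p,t}\le\tilde x_{q,t}$, so the left side is at most $2\Delta$ before the acquisition and at most $2\Delta+1/\beta_p$ after it. This proves (5) by induction.

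#### Step III: From Balance to Regret

Let $x_q$ be the final loads. By (1) and the stopping rule, their average $\sum_q\pi_qx_q$ lies in $(B-c_{\max},B]$. Thus (5) gives
$$
|x_q-B|\le H:=2\Delta+K/\beta_{\min}+c_{\max}=O\big(\sqrt{B\ell}\big).
$$
Choose $B_0$ so that $H\le B/2$ for all $B\ge B_0$. For such budgets $x_q\ge B/2$. By (1),
$$
\sum_q\frac{w_qA_q}{n_{q,B}}-\frac{\Lambda^2}B
=\frac{\Lambda^2}{B^2}\sum_q\pi_q\left[(B-x_q)+\frac{(B-x_q)^2}{x_q}\right]
\le\frac{\Lambda^2}{B^2}\left(c_{\max}+\frac{2H^2}B\right),
$$
where the equality holds because the bracket equals $B^2/x_q-B$. The right side is $O(\ell/B^2)$.

On $\mathcal G^c$, the objective is at most the constant $\sum_qw_qA_q/K$. That event therefore adds $O(B^{-4})$ to the expectation, and $\mathcal R(B)\le C\ell/B^2$ follows. $\square$

## 4. Conclusion

The regret guarantee for TRD-UCB follows from the two inequalities in (4): the inflated estimate is never extremely small, and it is accurate at the usual square-root rate. The sign of its error is irrelevant.

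Theorem 1 leaves $C$ and $B_0$ unspecified, and we have not optimized them. Our relative-error bound scales as $1/A_{\min}$, whereas the standard-deviation inequality in the original proof gives $1/\sqrt{A_{\min}}$. As in the original theorem, the guarantee concerns the allocation objective and not the realized error of the final estimates.

## Supplementary Appendix

### EC.1. Extension to Other Indices

Steps II and III use the data only through (4). The next statement records this for arbitrary fixed difficulties $A_q>0$.

**Proposition EC.1.** *Run Algorithm 1 with any positive statistics $U_{q,t}$, and allow the leftover budget to be spent arbitrarily. Suppose there are constants $a,M>0$, independent of $B$, such that with probability $1-O(B^{-2})$,*
$$
U_{q,t}\ge\frac a{\sqrt{n_{q,t}}}\qquad\text{and}\qquad\big|U_{q,t}-\sqrt{A_q}\big|\le M\sqrt{\frac{\ln B}{n_{q,t}}}
$$
*for every task at every selection in the loop. Then $\mathcal R(B)=O(\ln B/B^2)$.*

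*Proof.* On this event, (4) holds with $D=M\sqrt{\ln B/A_{\min}}$ and with its lower bound multiplied by $a/\sqrt{A_{\max}}$. This changes the term $8D^3$ in Step II by a constant factor, so $\Delta=O(\sqrt{B\ln B})$ still holds. Step III then applies at the end of the loop, and the complementary event contributes $O(B^{-2})$. Further labels only lower the objective. $\square$

In their experiments, Ye, Lyu, and Tao (2026, Section 4.1) maximize the index over the affordable tasks using
$$
U_{q,t}^2=\widehat A+\gamma\left(\frac{\sqrt{2\widehat A}}{\bar R}\,z+z^2\right),\qquad z:=\sqrt{\frac{\ln(b+1)}{n_{q,t}-1}}. \tag{EC.1}
$$
Here $\widehat A=\widehat A_{q,n_{q,t}}$, $b$ is the budget already spent, and $\gamma,\bar R>0$ are constants.

**Corollary EC.1.** *Under Assumptions 1 and 2, the practical index (EC.1) has regret $O(\ln B/B^2)$ for every fixed $\gamma>0$. The same holds for Algorithm 1 with radius $\gamma\,r(t,s)$ or $\gamma/\sqrt s$.*

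*Proof.* The event $\mathcal G$ does not depend on the policy. On it, (3) gives $|\widehat A_{q,s}^{1/2}-A_q^{1/2}|=O(\sqrt{\ln B/s})$ in the original units. Proposition EC.1 therefore applies to both alternative radii. For (EC.1), squaring verifies that
$$
\max\Big\{\sqrt{\widehat A},\ \sqrt\gamma\,z\Big\}\le U_{q,t}\le\sqrt{\widehat A}+\big(\gamma/\bar R+\sqrt\gamma\big)z.
$$
Moreover, $\ln(1+K\sum_jc_j)\le n_{q,t}z^2\le2\ln(B+1)$. Every task is affordable while at least $c_{\max}$ remains, so the proposition applies again. $\square$

### EC.2. Finite Coefficient Intervals

The same argument recovers the original paper's extension to a fixed coefficient interval $[\lambda_-,\lambda_+]$, possibly a single point. Define $A_q$ and $\widehat A_{q,s}$ as minima over this interval, and assume $A_{\min}>0$.

Put $m:=\max\{1,|\lambda_-|,|\lambda_+|\}$. In Step I we now have $|Z|\le m$, and the three error terms are at most $4m^2\varepsilon_s$, $2m^2\varepsilon_s$, and $m^2\varepsilon_s$. Thus (3) holds with $7m^2\varepsilon_s$ on the right. Proposition EC.1 gives regret $O(\ln B/B^2)$ against the corresponding oracle, for any fixed constants $R>0$ and $R_S\ge0$ in (2). The intervals $\{1\}$ and $\{0\}$ correspond to untuned prediction-powered inference and human-only sampling, respectively.
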